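\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gd}{\gamma_{\rm d}}

\begin{document}
\title{Large Margin Learning in Parallel: Beating a Coin Toss with a Hyperplane Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Large Margin Learning in Parallel}
\institute{}
\maketitle

\begin{abstract}
A training set with inverse polynomial margin is separated perfectly by the Perceptron in polynomial time. We prove that, unless $\mathrm{EXP}=\mathrm{PSPACE}$, no deterministic algorithm running in polylogarithmic parallel time can find, for every such set, a hyperplane which classifies even $51\%$ of the patterns correctly. The same holds with quasi-polynomially many processors, for every fixed accuracy above $1/2$, and for arbitrary Boolean combinations of a slowly growing number of hyperplanes. Under the corresponding assumption on randomised computation, this gives a negative answer to the question of Long and Servedio on parallel large margin learning for all learners which output such hypotheses.
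\end{abstract}

\section{Introduction}

A large margin makes linear classification easy, both statistically and computationally \cite{Vap}. If patterns of norm at most $R$ are separable with margin $\gamma$, the Perceptron separates them after at most $R^2/\gamma^2$ updates \cite{Ros,Nov}. Later algorithms of the same kind, among them ALMA \cite{Gen} and the Margitron of Panagiotakopoulos and Tsampouka \cite{PT}, come as close as desired to the maximum margin solution of a Support Vector Machine (SVM). In all of them each update has to wait for the previous one.

Much effort has gone into shortening this chain. Long and Servedio \cite{LS} obtained parallel time $\tilde O(R/\gamma)$, and asked whether polynomially many processors can learn in time polylogarithmic in $R/\gamma$ and the dimension. Karmarkar, O'Carroll and Sidford \cite{KOS} recently achieved parallel time $\tilde O((R/\gamma)^{2/3})$. Lower bounds are available when the data are accessed through an oracle, such as a weak learner \cite{LS,KL,LWY} or matrix-vector products \cite{KS}. They do not constrain an algorithm which holds the training set and may, for instance, invert matrices. For such algorithms the evidence comes from linear programming, which is P-complete \cite{DLR}, even when the optimal value is only to be approximated \cite{Ser,Meg}. The work closest to ours is that of Kalai, Raz and Regev \cite{KRR}, who used no-signalling proofs to show that the value remains hard to approximate, under polylogarithmic space reductions, when the polytope is fixed in advance. These results concern solutions which respect all the constraints. A learner, in contrast, is allowed to misclassify a constant fraction of the patterns.

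We ask how much accuracy a fast parallel algorithm can guarantee when it is allowed such errors. The answer is that a hyperplane found in polylogarithmic parallel time cannot be guaranteed any constant advantage over a coin toss, unless every polynomial time computation can be carried out in polylogarithmic space. In fact, three statements turn out to be equivalent (Theorem~\ref{thm2}): this collapse occurs; maximum margin hyperplanes can be found fast in parallel; an accuracy slightly above $1/2$ can be achieved fast in parallel. The threshold $1/2$ is optimal. It is familiar from the NP-hardness of learning halfspaces with noise \cite{GR,FGKP}, but our training sets are noiseless and the Perceptron solves them. The result covers hyperplanes and small committees of hyperplanes. It makes no claim about unrestricted hypotheses.

The proof has two parts. The first encodes a circuit as a gap problem for the $\ell_\alpha$ norm with $\alpha$ just below $2$. It uses tree hashing in the manner of Wegman and Carter \cite{WC}. Following a long computation through randomised encodings of its states is an idea which goes back at least to Feige and Kilian \cite{FK}. What we add is an exact expansion of the collision probability into terms which are small in the dual norm. The second part converts the norm gap into a gap in accuracy, by forming random combinations with one-sided heavy-tailed coefficients. Heavy-tailed projections were used to estimate norms by Indyk \cite{Ind}, who also derandomised them with Nisan's generator \cite{Nis}, and skewed ones by Li \cite{Li}. Here we exploit the fact that, for $\alpha$ near $2$, such a combination is almost symmetric although its lower tail can be very light.

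In Section 2 we fix the terminology and construct the training sets. Their properties and the hardness theorems are proved in Section 3, and Section 4 concludes.

\section{The Hard Training Sets}

A training set is a multiset of rational patterns $\vec y$ with labels $l=\pm1$. Let $R$ be the largest norm of a pattern. As in \cite{PT}, the maximum directional margin is
\[
\gd=\max_{\|\vec u\|=1}\ \min_{(\vec y,l)}\ l\,\vec u\cdot\vec y \enspace.
\]
An \emph{instance of size $S$} is a training set which is written with $S$ bits, padding allowed, and satisfies $\gd\ge R/S>0$. The Perceptron separates it within $S^2$ updates. A \emph{committee of size $\nu$} is a classifier
\[
h(\vec y)=\Phi\bigl([\vec w_1\cdot\vec y>\theta_1],\dots,[\vec w_\nu\cdot\vec y>\theta_\nu]\bigr)\enspace,
\]
where $[\,\cdot\,]$ is the indicator of a condition and $\Phi:\{0,1\}^\nu\to\{\pm1\}$ is arbitrary. A hyperplane with bias is a committee of size $1$. The \emph{accuracy} of $h$ is the fraction of the training set that it labels correctly.

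We call an algorithm \emph{highly parallel} if it is a family of bounded fan-in Boolean circuits of depth $(\log S)^{O(1)}$ and size $2^{(\log S)^{O(1)}}$, uniform in polylogarithmic space. This includes all NC algorithms. The functions so computed are exactly those computable in polylogarithmic space \cite{Bor}, and they are closed under composition. The corresponding class of languages is polyL. By padding, $\mathrm P\subseteq\mathrm{polyL}$ implies $\mathrm{EXP}=\mathrm{PSPACE}$.

Our starting point is the circuit value problem, which is P-complete under logarithmic space reductions \cite{Lad}. The circuit has $n=2^m$ gates. Gate $s$ is either a constant or the NAND of two earlier gates $s',s''$, and gate $n$ is the output. We write $x^*\in\{0,1\}^n$ for the true values of the gates, which the reduction does not know. Throughout, $m$ exceeds a sufficiently large absolute constant, $C$ stands for absolute constants, logarithms are to base $2$, and
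\[
\alpha=2-\frac1m\enspace,\qquad \frac1\alpha+\frac1\beta=1\enspace,\qquad k=m^4\enspace.
\]

We first define a fingerprint of a string $z\in\F^n$. Let $\Omega$ be the set of all $\omega=(B_1,\dots,B_m,t)$ with $B_\ell\in\F^{k\times2k}$ and $t\in\F^k$, with the uniform distribution. In a complete binary tree of height $m$, attach to leaf $i$ the vector $(z_i,0,\dots,0)\in\F^k$. To a node at height $\ell$ attach the product of $B_\ell$ with the concatenation of the vectors at its two children. Let $\varphi_\omega(z)$ be the vector at the root, and put
\[
\chi_\omega(z)=(-1)^{t\cdot\varphi_\omega(z)}\enspace,\qquad K(z)=\E_\omega\,\chi_\omega(z)=\Pr_\omega\bigl(\varphi_\omega(z)=0\bigr)\enspace.
\]
Every vector in the tree is linear in $z$. Hence $\chi_\omega$ is a character of $\F^n$ and $K(0)=1$.

Fix a leaf $i$, and let $u_0,\dots,u_m$ be the vectors on the path from it to the root. A \emph{type} is a sequence $\tau=(j_0,\dots,j_{\ell-1})\in\{1,\dots,k\}^\ell$ with $1\le\ell\le m$. There are at most $mk^m$ types. Given $i$ and $\tau$, let $r\in\F^k$ be the column of $B_\ell$ which multiplies coordinate $j_{\ell-1}$ of $u_{\ell-1}$ when $u_\ell$ is computed. Regard $r$ as a variable and the rest of $\omega$ as fixed. The vectors below height $\ell$ do not involve $r$. Each vector at height $\ell$ equals its value at $r=0$ plus $r$ times a linear form in $z$, and the higher levels apply fixed linear maps. Therefore
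\begin{equation}\label{affine}
t\cdot\varphi_\omega(z)=H(z)+r\cdot Z(z)
\end{equation}
for linear maps $H:\F^n\to\F$ and $Z:\F^n\to\F^k$ which do not involve $r$. Let $U(z)$ be the value of $u_\ell$ at $r=0$. Let $A(z)\in\F^{mk}$ list the first $j_{\ell'}$ coordinates of $u_{\ell'}$ for $\ell'=0,\dots,\ell-1$, padded with zeros. Together these form a linear map
\[
V_{i,\tau,\omega}=(A,U,Z,H):\F^n\to\F^D\enspace,\qquad D=(m+2)k+1\enspace.
\]

Next we define real functions of an arbitrary assignment $x\in\{0,1\}^n$ of values to the gates. Let $\pi_s$ set all coordinates after the $s$-th to zero. Let $I$ be the set of tuples $(s,i,i',\tau)$ with $1\le i\le s\le n$, $1\le i'\le n$ and $\tau$ a type. Put $W=|I||\Omega|$, and let $Q$ be the least power of $2$ with $Q^\alpha\ge W$. The functions \emph{of the first kind} are
\begin{equation}\label{first}
Q^{-1}\bigl[(V_{i,\tau,\omega}\pi_sx,\ x_{i'})=a\bigr]\enspace,\qquad (s,i,i',\tau)\in I,\ \ \omega\in\Omega,\ \ a\in\F^{D+1}\enspace.
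\end{equation}
Put $\delta_s(x)=x_s-1+x_{s'}x_{s''}$ if $s$ is a NAND gate, and $\delta_s(x)=x_s-b$ if $s$ is the constant $b$. Put also $\delta_{n+1}(x)=1-x_n$. The functions \emph{of the second kind} are
\begin{equation}\label{second}
n^5\,\delta_i(x)\,\chi_\omega(\pi_sx)\enspace,\qquad 1\le i\le n+1,\ \ 0\le s\le n,\ \ \omega\in\Omega\enspace.
\end{equation}
Let $p_1,\dots,p_M$ be a list in which every indexed function in (\ref{first}) and (\ref{second}) is repeated $n^2$ times. Note that $\log M=m^{O(1)}$.

Each $p_q$ is a combination of at most $2^{D+1}$ characters of $\F^n$. Take one coordinate for each distinct character that occurs, the constant one included, and let $d$ be the number of coordinates. Let $\vec p_q\in\mathbb R^d$ be the vector of Fourier coefficients of $p_q$, and $\vec e$ that of the constant function $1$. The vector $\vec w^*\in\{\pm1\}^d$ of the values of the characters at $x^*$ satisfies
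\[
\vec w^*\cdot\vec e=1\enspace,\qquad \vec w^*\cdot\vec p_q=p_q(x^*)\enspace.
\]
For $\vec w\in\mathbb R^d$ we write
\[
N(\vec w)=\Bigl(\sum_{q=1}^M|\vec w\cdot\vec p_q|^\alpha\Bigr)^{1/\alpha}\enspace.
\]
The repetitions ensure that
\begin{equation}\label{flat}
|\vec w\cdot\vec p_q|\le n^{-2/\alpha}N(\vec w)\le N(\vec w)/n\qquad\forall q\enspace.
\end{equation}

The patterns are random combinations of the $\vec p_q$. Let $J=\lceil\log(nM)\rceil$. Let $\zeta$ take the value $2^j$ with probability $2^{-\lceil\alpha j\rceil}$ for $j=1,\dots,J$, and the value $0$ otherwise. Since $\alpha\ge3/2$, we have $\Pr(\zeta=0)\ge1/3$ and $\E\zeta<3$. Put $\xi=\zeta-\E\zeta$. This variable can be generated from $2J$ random bits, by dividing their range into intervals of the required lengths. A string $\sigma$ consisting of $M$ blocks of $2J$ bits thus determines values $\xi_1,\dots,\xi_M$ and a pattern
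\begin{equation}\label{pattern}
\vec y(\sigma)=n^3\vec e+\sum_{q=1}^M\xi_q\,\vec p_q\enspace.
\end{equation}

There are too many strings $\sigma$ to list, so we use Nisan's generator \cite{Nis}. For every $b\ge2J$ and $\varepsilon>0$ it is a map $G$ from seeds of $O((b+\log(M/\varepsilon))\log M)$ bits to strings $\sigma$, computable in space polynomial in the seed length, with the following property. For any branching program of width at most $2^b$ which reads the blocks once and in order, the distributions of the final state on a uniform $\sigma$ and on $G$ of a uniform seed are within total variation distance $\varepsilon$. The property survives adding a fixed string modulo $2$ to the output of $G$, since the program can perform this addition itself.

Let $G_1$ be the generator for $b=3Jm$ and $\varepsilon=1/m$, and let $L$ be its seed length. Let $G_2$ be the generator for the same $b$ and $\varepsilon=2^{-L-3}$. Both seed lengths are $m^{O(1)}$. For every seed $\rho$ of $G_2$ the training set $T_\rho$ consists of
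\begin{equation}\label{set}
(\vec y,+1)\ \mbox{ and }\ (-\vec y,-1)\enspace,\qquad \vec y=\vec y\bigl(G_1(\kappa)\oplus G_2(\rho)\bigr),\ \ \kappa\in\{0,1\}^L\enspace.
\end{equation}

The mechanism is as follows. If the circuit outputs $1$, the numbers $\vec w^*\cdot\vec p_q$ are non-negative. Large values of $\xi_q$ are positive and can only help, so the term $n^3\vec e$ keeps the patterns on the correct side of $\vec w^*$. If the circuit outputs $0$, the sum in (\ref{pattern}) outweighs $n^3\vec e$ in every direction. Its fluctuations come from about $m$ scales of $\zeta$, of which only a few contribute to its asymmetry. A hyperplane then cannot tell $\vec y$ from $-\vec y$.

\section{Theoretical Analysis}

\begin{lemma}\label{lem1}
For every type $\tau$ there is a function $f_\tau:\F^D\to\mathbb R$ with $\bigl(\sum_a|f_\tau(a)|^\beta\bigr)^{1/\beta}\le2^{1-m^3/2}$, such that for all $i$ and $z$
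\begin{equation}\label{expansion}
z_i\,K(z)=\sum_\tau\E_\omega\,f_\tau(V_{i,\tau,\omega}z)\enspace.
\end{equation}
Here $z_i$ is read as the real number $0$ or $1$.
\end{lemma}
\begin{proof}
For $\tau=(j_0,\dots,j_{\ell-1})$ let $E_\tau$ be the event that, for every $\ell'<\ell$, the first non-zero coordinate of $u_{\ell'}$ is coordinate $j_{\ell'}$. This event has the form $A(z)=a_\tau$, with a string $a_\tau$ which depends only on $\tau$.

If $z_i=0$ then $u_0=0$ and no $E_\tau$ occurs. If $z_i=1$ and $\varphi_\omega(z)=u_m=0$, then exactly one type satisfies both $E_\tau$ and $u_\ell=0$. Its length is the first height at which the vector on the path vanishes. Since $[\varphi_\omega(z)=0]$ is the average of $\chi_\omega(z)$ over $t$, and neither $E_\tau$ nor $u_\ell$ involves $t$, we obtain
\[
z_i\,K(z)=\sum_\tau\E_\omega\,[E_\tau]\,[u_\ell=0]\,\chi_\omega(z)\enspace.
\]
In the term of type $\tau$ we average first over the column $r$. The event $E_\tau$ does not involve $r$, and on this event $u_\ell=U(z)+r$. Only $r=U(z)$ contributes, so by (\ref{affine}) the average is
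\[
2^{-k}\,[A(z)=a_\tau]\,(-1)^{H(z)+U(z)\cdot Z(z)}\enspace.
\]
This expression defines $f_\tau$ as a function of $(A,U,Z,H)$ and proves (\ref{expansion}). The function has absolute value $2^{-k}$ at $2^{2k+1}$ points and vanishes elsewhere. As $1-2/\beta=1/(2m-1)$, its norm is
\[
2^{(2k+1)/\beta-k}\le2^{1-k/(2m-1)}\le2^{1-m^3/2}\enspace.
\]
\qed
\end{proof}

\begin{lemma}\label{lem2}
If the circuit outputs $1$, then $\vec w^*\cdot\vec p_q\in\{0,Q^{-1}\}$ for all $q$, and $N(\vec w^*)^\alpha\le n^2$. If it outputs $0$, then
\begin{equation}\label{gap}
n^3\,|\vec w\cdot\vec e|\le N(\vec w)\qquad\forall\,\vec w\in\mathbb R^d\enspace.
\end{equation}
\end{lemma}
\begin{proof}
If $x^*_n=1$, all functions of the second kind vanish at $x^*$. Exactly $W$ of the functions (\ref{first}) take the value $Q^{-1}$ there, and the others vanish. Hence $N(\vec w^*)^\alpha=n^2WQ^{-\alpha}\le n^2$.

Suppose that $x^*_n=0$. For a function $g$ on $\{0,1\}^n$, let $\mathrm{cost}(g)$ be the least $\ell_\beta$ norm of a vector $(c_q)$ such that $g=\sum_qc_qp_q$ identically, and $\infty$ if there is no such vector. The cost satisfies the triangle inequality. It suffices to prove $\mathrm{cost}(1)\le n^{-3}$. Indeed, characters are linearly independent, so $1=\sum_qc_qp_q$ gives $\vec e=\sum_qc_q\vec p_q$, and H\"older's inequality then gives (\ref{gap}). The coefficients $c_q$ are used only in the proof and may depend on $x^*$.

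Write $z=x\oplus x^*$ and $K_s=K(\pi_sz)$, both regarded as functions of $x$. Since $\chi_\omega(\pi_sz)=\chi_\omega(\pi_sx^*)\chi_\omega(\pi_sx)$, the function $\delta_iK_s$ is a combination of $|\Omega|$ functions (\ref{second}) with coefficients $\pm n^{-5}|\Omega|^{-1}$. Thus
\begin{equation}\label{cost1}
\mathrm{cost}(\delta_iK_s)\le n^{-5}\enspace,\qquad1\le i\le n+1,\ \ 0\le s\le n\enspace.
\end{equation}

Now let $1\le i\le s\le n$, $1\le i'\le n$ and $\vartheta:\{0,1\}\to[-1,1]$. Lemma~\ref{lem1}, applied to $\pi_sz$, gives
\[
\vartheta(x_{i'})\,z_i\,K_s=\frac1{|\Omega|}\sum_{\tau,\omega}\vartheta(x_{i'})\,f_\tau\bigl(V_{i,\tau,\omega}\pi_sx+V_{i,\tau,\omega}\pi_sx^*\bigr)\enspace.
\]
This is a combination of functions (\ref{first}). The coefficient of the one with indices $(s,i,i',\tau)$, $\omega$ and $a=(a',a'')\in\F^D\times\F$ is
\[
Q\,|\Omega|^{-1}\,\vartheta(a'')\,f_\tau(a'+V_{i,\tau,\omega}\pi_sx^*)\enspace.
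\]
There are at most $W$ pairs $(\tau,\omega)$, translation preserves the norm of $f_\tau$, and $Q\le2W^{1/\alpha}$. Consequently
\begin{equation}\label{cost2}
\mathrm{cost}\bigl(\vartheta(x_{i'})z_iK_s\bigr)\le\frac{2W^{1/\alpha}(2W)^{1/\beta}}{|\Omega|}\,2^{1-m^3/2}\le8|I|\,2^{-m^3/2}\le n^{-5}\enspace,
\end{equation}
where the last step uses $|I|\le n^3mk^m=2^{O(m\log m)}$.

We have $K_0=1$, and $K_{s-1}=K_s$ whenever $z_s=0$. Moreover $1=\delta_{n+1}+z_n$, because $x^*_n=0$. Telescoping therefore yields the identity
\begin{equation}\label{tele}
1=\delta_{n+1}K_n+z_nK_n+\sum_{s=1}^nz_s\,(K_{s-1}-K_s)\enspace.
\end{equation}
For every gate, $x_s-x^*_s=\pm z_s$ with a sign which depends only on $x^*$. If $s$ is a constant gate, this gives $z_s=\pm\delta_s$. If it is a NAND gate, then
\[
x_s-x^*_s=\delta_s-x_{s''}(x_{s'}-x^*_{s'})-x^*_{s'}(x_{s''}-x^*_{s''})\enspace,
\]
so that $z_s=\pm\delta_s\pm x_{s''}z_{s'}\pm x^*_{s'}z_{s''}$ with $s',s''\le s-1$. Substitute these expressions into the sum in (\ref{tele}). The constant $1$ becomes a sum of at most $6n+2$ functions, each covered up to sign by (\ref{cost1}) or (\ref{cost2}). Hence $\mathrm{cost}(1)\le(6n+2)n^{-5}\le n^{-3}$. \qed
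\end{proof}

\begin{remark}
The substitution in (\ref{tele}) is made only once for each gate. The factors $K_s$ make the resulting terms small without any recursion on $z_{s'}$ and $z_{s''}$, which is why the depth of the circuit causes no loss. The condition $\alpha<2$ is essential. For $\alpha=\beta=2$ the norm of $f_\tau$ is $\sqrt2$, and minimising $N(\vec w)$ subject to $\vec w\cdot\vec e=1$ is a least squares problem, which lies in NC.
\end{remark}

\begin{lemma}\label{lem3}
Let $\psi(u)=\min(u,u^3)$, and let $\xi'$ be an independent copy of $\xi$. Then
\begin{align}
\E\,e^{-\lambda\xi}&\le e^{J\lambda^\alpha} &&\mbox{for }\lambda\ge0\enspace,\label{laplace}\\
\E\,\psi(\lambda|\xi|)&\le15\,\lambda^\alpha &&\mbox{for }\lambda\ge0\enspace,\label{odd}\\
\E\min\bigl(1,\lambda^2(\xi-\xi')^2\bigr)&\ge m\,\lambda^\alpha/12 &&\mbox{for }2^{-J}\le\lambda\le2^{-m}\enspace.\label{even}
\end{align}
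\end{lemma}
\begin{proof}
For $u\ge0$ we have $e^{-u}-1+u\le\min(u,u^2)\le u^\alpha$. Also $\E\zeta^\alpha\le J$. Hence
\[
\E\,e^{-\lambda\xi}\le\exp\bigl(\E(e^{-\lambda\zeta}-1+\lambda\zeta)\bigr)\le e^{J\lambda^\alpha}\enspace.
\]

For (\ref{odd}) assume $\lambda>0$, and put $u_j=\lambda2^j$. Since $|\xi|\le\max(\zeta,3)$ and $\psi(u)\le u^\alpha$,
\[
\E\,\psi(\lambda|\xi|)\le9\lambda^\alpha+\lambda^\alpha\sum_ju_j^{-\alpha}\psi(u_j)\enspace.
\]
The $j$-th term of the sum is at most $u_j$ if $u_j\le1$, and at most $u_j^{-1/2}$ otherwise. These two geometric series add up to less than $6$.

In the range of (\ref{even}) there are $m$ integers $j$ with $2^{-m}<u_j\le1$, and all of them lie between $1$ and $J$. For each, the event that $\zeta=2^j$ and its copy is $0$ has probability at least $2^{-\alpha j}/6$. It contributes at least
\[
\tfrac16\,2^{-\alpha j}u_j^2=\tfrac16\,\lambda^\alpha u_j^{1/m}\ge\tfrac1{12}\,\lambda^\alpha
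\]
to the expectation, and these events are disjoint. \qed
\end{proof}

\begin{lemma}\label{lem4}
Let $1\le\nu\le m$ and $\epsilon_\nu=(\nu^4/m)^{1/3}$. Let $v_1,\dots,v_M\in\mathbb R^\nu$ satisfy $\sum_q|v_{q,j}|^\alpha=1$ and $\max_q|v_{q,j}|\le1/n$ for every $j$. Put $X=\sum_q\xi_qv_q$, with independent copies $\xi_q$ of $\xi$. Then for all thresholds $\theta_1,\dots,\theta_\nu$
\begin{equation}\label{boundary}
\Pr\bigl(\exists j:\ |X_j-\theta_j|\le3\ \mbox{ or }\ |X_j+\theta_j|\le3\bigr)\le C\epsilon_\nu\enspace,
\end{equation}
and every function $g(X)=\Phi([X_1>\theta_1],\dots,[X_\nu>\theta_\nu])$ with values $\pm1$ satisfies
\begin{equation}\label{symmetry}
|\E\,g(X)-\E\,g(-X)|\le C\epsilon_\nu\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta=3\nu^{1/3}m^{1/6}$, so that $3\le\eta\le3\sqrt m$. We use Esseen's concentration inequality \cite{Ess}: if $Y_q$ are independent and $Y'_q$ are independent copies of them, then $\sum_qY_q$ lies in a given closed interval of length $\Delta$ with probability at most
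\[
C\Bigl(\sum_q\E\min\bigl(1,(Y_q-Y'_q)^2/\Delta^2\bigr)\Bigr)^{-1/2}\enspace.
\]
Fix $j$, and take $Y_q=\xi_qv_{q,j}$ and $\Delta=2\eta$. The numbers $\lambda_q=|v_{q,j}|/(2\eta)$ are at most $2^{-m}$. The indices with $\lambda_q<2^{-J}$ contribute at most $2\eta M2^{-J}\le1/2$ to $\sum_q|v_{q,j}|^\alpha$. Applying (\ref{even}) to the other indices, we see that the sum in Esseen's inequality is at least $m(2\eta)^{-\alpha}/24\ge m/(96\eta^2)$. A union bound over $2\nu$ intervals gives
\begin{equation}\label{wide}
\Pr\bigl(\exists j:\ |X_j-\theta_j|\le\eta\ \mbox{ or }\ |X_j+\theta_j|\le\eta\bigr)\le C\nu\eta/\sqrt m=3C\epsilon_\nu\enspace,
\end{equation}
which implies (\ref{boundary}).

Fix a smooth probability density supported on $[-1,1]$, and rescale it to $[-\eta,\eta]$. Let $F$ be obtained by convolving $g$ with this density in each coordinate. Then $|F|\le1$, and outside the event in (\ref{wide}) we have $F(X)=g(X)$ and $F(-X)=g(-X)$. It therefore suffices to prove (\ref{symmetry}) with $F$ in place of $g$.

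The partial derivatives of $F$ of orders $1$ and $3$ are bounded by $C\eta^{-1}$ and $C\eta^{-3}$ respectively, with $C$ independent of $\nu$. It follows that for all $Y,v\in\mathbb R^\nu$ and $u\in\mathbb R$
\begin{equation}\label{taylor}
\bigl|F(Y+uv)-F(Y-uv)-2u\,v\cdot\nabla F(Y)\bigr|\le C\,\psi\bigl(|u|\,\|v\|_1/\eta\bigr)\enspace.
\end{equation}
The linear bound comes from the first derivatives. The cubic bound comes from Taylor's theorem, in which the terms of order $0$ and $2$ cancel.

Following Lindeberg's method, we pass from $X$ to $-X$ by reversing one summand at a time. When summand $q$ is reversed, the sum $Y$ of the others is independent of $\xi_q$. Since $\E\xi_q=0$, the term $2\xi_q\,v_q\cdot\nabla F(Y)$ has mean zero. By (\ref{taylor}), (\ref{odd}) and Minkowski's inequality,
\[
|\E\,F(X)-\E\,F(-X)|\le C\sum_q\bigl(\|v_q\|_1/\eta\bigr)^\alpha\le C(\nu/\eta)^\alpha\le2C\nu^2/\eta^2\le C\epsilon_\nu\enspace.
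\]
In the third inequality we used $\nu\ge1$ and $\eta^{1/m}\le2$. \qed
\end{proof}

\begin{theorem}\label{thm1}
There are absolute constants $C_0$ and $C$ such that, with $S=2^{m^{C_0}}$, the training sets $T_\rho$ can be written with $S$ bits each, can be computed from the circuit in space $m^{O(1)}$, and have the following properties.
\begin{enumerate}
\item[(a)] If the circuit outputs $1$, then for at least $3/4$ of the seeds $\rho$ the set $T_\rho$ is linearly separable with $\gd\ge R/S$.
\item[(b)] If the circuit outputs $0$, then for every $\rho$ and every $\nu$, each committee of size $\nu$ has accuracy at most $\frac12+C(\nu^4/m)^{1/3}$ on $T_\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the computation. When $z$ is a unit vector, only one path of the tree carries non-zero vectors. Any entry of the matrices of $\varphi_\omega$ and $V_{i,\tau,\omega}$ can therefore be computed in time $m^{O(1)}$. For a linear map $V$ into $\F^{D+1}$ we have
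\[
[Vx=a]=2^{-D-1}\sum_{b\in\F^{D+1}}(-1)^{b\cdot a}(-1)^{(V^{\rm T}b)\cdot x}\enspace,
\]
and each $\delta_i$ depends on at most three bits. Thus every term in the Fourier expansions of the $p_q$ has a name of $m^{O(1)}$ bits. From this name we can compute its coefficient and any bit of its frequency vector in space $m^{O(1)}$. Two frequency vectors are compared by running through their $n$ bits. By enumerating names we can list the distinct characters and compute any coordinate of any $\vec p_q$ in the same space. Both generators and the sum (\ref{pattern}) also need only space $m^{O(1)}$.

All coordinates are dyadic rationals of $m^{O(1)}$ bits. The dimension $d$, the radius $R$ and the number $2^{L+1}$ of patterns are $2^{m^{O(1)}}$. We choose an integer $C_0$ so that $S$ exceeds both $R\sqrt d$ and the length of $T_\rho$.

(a) For a uniform string $\sigma$, Markov's inequality, (\ref{laplace}) and Lemma~\ref{lem2} give
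\[
\Pr\bigl(\vec w^*\cdot\vec y(\sigma)<1\bigr)\le e^{1-n^3}\prod_q\E\,e^{-(\vec w^*\cdot\vec p_q)\xi_q}\le e^{1-n^3+Jn^2}\le2^{-L-3}\enspace,
\]
because $J$ and $L$ are $m^{O(1)}$. As $\vec w^*\cdot\vec p_q\in\{0,Q^{-1}\}$, this event depends only on the sum of the integers $\zeta_q=\xi_q+\E\zeta$ over a fixed set of indices. It is therefore decided by a read-once branching program of width $M2^J+1\le2^{3Jm}$. By the choice of $G_2$, for each fixed $\kappa$ the string $G_1(\kappa)\oplus G_2(\rho)$ falls in the event for at most a fraction $2^{-L-2}$ of the seeds $\rho$. Summing over the $2^L$ values of $\kappa$, we find that for at least $3/4$ of the seeds $\rho$ every $\vec y$ in (\ref{set}) satisfies $\vec w^*\cdot\vec y\ge1$. For these seeds $\gd\ge1/\sqrt d\ge R/S$.

(b) Fix $\rho$ and a committee $h$. We may assume $\nu\le m$, since otherwise the claim is trivial. With $\vec y$ as in (\ref{set}) and $\kappa$ uniform, the accuracy of $h$ is
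\begin{equation}\label{acc}
\tfrac12+\tfrac14\,\E\bigl(h(\vec y)-h(-\vec y)\bigr)\enspace.
\end{equation}
If $N(\vec w_j)=0$, then by (\ref{gap}) $\vec w_j$ is orthogonal to every pattern. This member of the committee is constant on $T_\rho$ and may be removed. If no member remains, the accuracy is $1/2$. Otherwise we rescale the pairs $(\vec w_j,\theta_j)$ so that $N(\vec w_j)=1$ for all $j$. By (\ref{flat}), the numbers $v_{q,j}=\vec w_j\cdot\vec p_q$ satisfy the hypotheses of Lemma~\ref{lem4}.

Let $X$ be the sum $\sum_q\xi_qv_q$ for a uniform $\sigma$, and $X'$ the same sum for $\sigma=G_1(\kappa)\oplus G_2(\rho)$. Round every product $\xi_qv_{q,j}$ towards zero to a multiple of $1/M$. This changes each coordinate of the sum by at most $1$. Each coordinate of a rounded partial sum takes at most $2M^22^J+1\le2^{3J}$ values. The rounded sum is thus the final state of a read-once branching program of width at most $2^{3Jm}$. By the choice of $G_1$, we can couple $X$ and $X'$ so that their rounded versions agree with probability at least $1-1/m$.

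When they agree, $|X'_j-X_j|\le2$ for all $j$. Furthermore $\vec w_j\cdot\vec y=X'_j+n^3\vec w_j\cdot\vec e$, where the last term has absolute value at most $1$ by (\ref{gap}). Hence $|\vec w_j\cdot\vec y-X_j|\le3$. If in addition the event in (\ref{boundary}) does not occur, then $h(\vec y)=g(X)$ and $h(-\vec y)=g(-X)$, with $g$ as in Lemma~\ref{lem4}. By (\ref{boundary}) and (\ref{symmetry}), the expectation in (\ref{acc}) is at most $C\epsilon_\nu+4/m$. Since $1/m\le\epsilon_\nu$, the claim follows. \qed
\end{proof}

\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ for which the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\mathrm P\subseteq\mathrm{polyL}$.
\item[(ii)] Some deterministic highly parallel algorithm finds a hyperplane of maximum directional margin for every instance.
\item[(iii)] Some deterministic highly parallel algorithm finds, for every instance of sufficiently large size $S$, a committee of size at most $(\log S)^c$ with accuracy at least $\frac12+(\log S)^{-c}$.
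\end{enumerate}
In particular, unless $\mathrm{EXP}=\mathrm{PSPACE}$, there is no $\epsilon>0$ for which such an algorithm finds a hyperplane of accuracy at least $\frac12+\epsilon$ for every instance.
\end{theorem}
\begin{proof}
A maximum margin hyperplane is the solution of a convex quadratic program, and can be computed exactly in polynomial time \cite{KTK}. Under (i), each bit of this solution is computable in polylogarithmic space, which gives (ii). The implication from (ii) to (iii) is immediate.

Assume (iii) with $c=1/(8C_0)$. For $S=2^{m^{C_0}}$ we have $(\log S)^c=m^{1/8}$. Given a circuit, run the algorithm on every $T_\rho$, padded to $S$ bits. Accept if, for some $\rho$, the output is a committee of size at most $m^{1/8}$ with accuracy at least $\frac12+m^{-1/8}$ on $T_\rho$. Here a committee is given by rational weights and thresholds and the truth table of $\Phi$, so its accuracy can be computed in polylogarithmic space. The whole procedure uses space $m^{O(1)}$.

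If the circuit outputs $1$, some $T_\rho$ is an instance of size $S$ by Theorem~\ref{thm1}(a), and we accept. If it outputs $0$, then by Theorem~\ref{thm1}(b) every committee of the permitted size has accuracy at most $\frac12+Cm^{-1/6}<\frac12+m^{-1/8}$. We then reject, whatever the algorithm returns. The circuit value problem therefore lies in polyL, and (i) follows. \qed
\end{proof}

\begin{remark}
The threshold $1/2$ cannot be lowered, because one of the two constant classifiers attains it. The equivalence shows that the assumption $\mathrm P\not\subseteq\mathrm{polyL}$ cannot be weakened either. The difficulty also persists when the margin is large compared with the amount of data. For any fixed $\epsilon>0$, repeating all the patterns equally often makes $d$ and $R/\gd$ smaller than the number of patterns raised to the power $\epsilon$. This changes no accuracy and keeps the size quasi-polynomial in $n$.
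\end{remark}

\begin{remark}
Soft margin formulations are no easier. The hinge loss, its square and the logistic loss to base $2$ all bound the classification error from above. On an instance, a weight vector of norm $O(1/\gd)$ makes the mean of each of them smaller than $0.01$. By Theorem~\ref{thm2}, no deterministic highly parallel algorithm can guarantee a mean loss of at most $0.49$, with a weight vector of any norm, unless $\mathrm{EXP}=\mathrm{PSPACE}$.
\end{remark}

We finally turn to learning from random examples, the setting of \cite{LS}.

\begin{theorem}\label{thm3}
Fix $\epsilon>0$ and $\nu$. Consider a randomised learner which receives $d$, $\gamma$ and independent labelled examples from a distribution on the unit ball of $\mathbb R^d$, separable with margin $\gamma$ by a hyperplane through the origin. Suppose that the learner is highly parallel, with $S$ the maximum of $d$, $1/\gamma$ and the bit length of an example. Suppose also that, for every such distribution, it outputs with probability at least $2/3$ a committee of size $\nu$ with error at most $\frac12-\epsilon$. Then every language in $\mathrm P$ is decided by a randomised highly parallel algorithm with one-sided error.
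\end{theorem}
\begin{proof}
Given a circuit, choose $\rho$ at random and divide the patterns of $T_\rho$ by a power of $2$ between $R$ and $2R$. (If $R=0$, reject.) Run the learner on examples drawn uniformly from this set, with $\gamma=2^{-m^{C_0}-1}$. Accept if it returns a committee of size $\nu$ with accuracy at least $\frac12+\epsilon$ on the set. This procedure is highly parallel. If the circuit outputs $1$, Theorem~\ref{thm1}(a) shows that we accept with probability at least $\frac34\cdot\frac23=\frac12$. If it outputs $0$ and $m$ is large in terms of $\epsilon$ and $\nu$, Theorem~\ref{thm1}(b) shows that we never accept. \qed
\end{proof}

\section{Conclusions}

We have shown that large margin linear classification has an all-or-nothing behaviour in polylogarithmic parallel time. Either every polynomial time computation can be parallelised with quasi-polynomially many processors, SVM training included, or no deterministic algorithm can guarantee a hyperplane with a constant advantage over guessing. In the second case the sequential character of the Perceptron and its descendants belongs to the task itself. It is not removed by a different update rule, by matrix computations, by a soft margin or by tolerating errors.

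Our reduction has quasi-polynomial size. It therefore does not derive hardness from $\mathrm P\ne\mathrm{NC}$ alone, and it does not show that parallel time $(R/\gamma)^{\Omega(1)}$ is necessary. Nor does it apply to learners whose hypotheses are large committees or general non-linear functions.

\end{document}
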